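# Slow-fast Hebbian learning in large noisy linear networks: critical size, exact spectrum and a threshold for learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear recurrent network of $n$ neurons with isotropic white noise. Its connectivity starts from zero and follows a Hebbian rule with decay, slower than the activity by a factor $\epsilon$. For fixed $n$ and $\epsilon\to0$, learning is described by the averaged equation of Galtier and Wainrib. We show that this description fails when $n\to\infty$ with $n\epsilon=\alpha>0$, and we determine what replaces it. There is an explicit critical value $\alpha_c$, depending only on the noise level. Above it, for any bounded input, the connectivity exceeds any given bound within a bounded number of synaptic time constants. Below it, for inputs under an explicit amplitude, the network stays stable up to time $\exp(n^\beta)$ for every $\beta<1$, and the eigenvalue distribution of the connectivity converges to an explicit algebraic density. In this stable phase we also derive the learning equation for periodic inputs spanning a fixed number of directions. It reveals a threshold that averaging does not see: sufficiently weak inputs produce no eigenvalue above the bulk and end up orthogonal to the leading eigenvector.

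## 1 Introduction

Most theories of synaptic plasticity rest on a separation of time-scales. Neurons are fast and synapses are slow, so the activity entering the learning rule is replaced by its stationary statistics. Galtier and Wainrib [1] analyzed this reduction for noisy recurrent networks. Their basic model is

$$
d\mathbf v=\frac1{\epsilon_1}\Big((\mathbf W-l)\mathbf v+\mathbf u\big(\tfrac t{\epsilon_2}\big)\Big)dt+\frac{\sigma}{\sqrt{\epsilon_1}}\,dB,\qquad \frac{d\mathbf W}{dt}=-\kappa\mathbf W+\mathbf v\mathbf v^\top ,
$$

where $\mathbf v\in\mathbb R^n$ is the activity, $\mathbf W$ the connectivity and $\mathbf u$ the input. We measure time in units of $\epsilon_1/l$, and $\mathbf W,\mathbf v,\mathbf u$ in units of $l,\sqrt{\kappa l},\sqrt{\kappa l^3}$. The model becomes

$$
\begin{cases}
dv=\big((W-I)v+u(t)\big)\,dt+\sqrt{2\nu}\,dB,\\
\dot W=\epsilon\,(vv^\top-W),
\end{cases}
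\qquad \epsilon=\frac{\kappa\epsilon_1}{l},\quad \nu=\frac{\sigma^2}{2\kappa l^2}. \tag{1}
$$

For fixed $n$ and $\epsilon\to0$, it is shown in [1] that, in the slow time $s=\epsilon t$, the connectivity follows

$$
\frac{d\bar W}{ds}=-\bar W+\langle\bar v\bar v^\top\rangle+\nu(I-\bar W)^{-1}. \tag{2}
$$

Here $\bar v$ is the periodic response to the input and $\langle\cdot\rangle$ is the mean over a period. The condition for this result does not involve $n$, and for weak inputs it reduces to $\nu<1/4$. According to (2), noise merely adds a multiple of the identity to the connectivity. An input along a single direction, however weak, makes that direction the leading eigenvector.

The motivation of [1], however, is learning in large networks, and these are not covered by a limit at fixed $n$. During its memory time, a synapse sees about $1/\epsilon$ independent samples of an $n$-dimensional activity. The relevant parameter is therefore

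$$
\alpha=n\epsilon .
$$

With activity on the scale of ten milliseconds and plasticity on the scale of minutes, $\alpha$ is of order one for $10^4$ neurons. The sampling errors in $W$ then have an operator norm of order one, as they do in sample covariance matrices [2]. The new difficulty is that these errors generate the next samples.

We solve this feedback problem and obtain three results.

1. There is a sharp and explicit critical value $\alpha_c(\nu)$. Above it, runaway occurs in bounded slow time. Below it, if the input is not too strong, the network is stable over stretched exponential times (Theorem 3.1).
2. In the stable phase, the spectrum of the connectivity converges to an explicit density (Theorem 3.2).
3. In the same phase, for periodic inputs of fixed rank, a closed deterministic system replaces (2) (Theorem 3.3). It implies that sufficiently weak inputs are not stored in the leading eigenvector (Theorem 3.4).

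Earlier work treats other regimes. The averaging results of [1, 3] are for fixed $n$. Contraction criteria such as [4] give sufficient conditions for stability. Dynamical mean-field theory takes $n\to\infty$ first, with the plasticity time or the observation window of order one [5, 6]. This includes the linear Hebbian and anti-Hebbian models of [7, 8]. In that limit the plastic part of the connectivity has approximately bounded rank, whereas here its rank is proportional to $n$. To our knowledge, the regime $n\epsilon=\alpha$ has not been solved before for a recurrent Hebbian network.

Several ingredients come from elsewhere. A learning rate of order $1/n$ is known to be critical for online gradient descent [9]. Allez and Dumaz [10] found a related transition for matrix diffusions in a cubic potential. Our stationary equation is solved by the double-root argument of map enumeration and matrix models [11, 12]. The threshold for learning is an analogue of the transition of Baik, Ben Arous and Péché [13].

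Section 2 introduces a closed system of spectral moments and studies its deterministic limit. Section 3 states the results on the network, and Section 4 discusses them. The proofs are in the appendices.

## 2 Averaging in large networks: theory

Throughout, $\nu>0$, $v(0)=0$ and $W(0)=0$. The input is deterministic and continuous, may depend on $n$, and has Euclidean norm at most a constant $u_m$. The matrix $W(t)$ is positive semi-definite, and $\lambda(t)$ denotes its largest eigenvalue. The solution of (1) exists as long as $\lambda$ stays bounded.

For sequences indexed by $k\ge0$ we write $(x*y)_k=\sum_{i+j=k}x_iy_j$, with $(x*y)_{-1}=0$, and $\|x\|_\theta=\sup_k\theta^{-k}|x_k|$. Inequalities between sequences are termwise. Matrices carry the operator norm.

### 2.1 A closed system of moments

Define

$$
X_k=\frac1n\,v^\top W^kv,\qquad M_k=\frac1n\operatorname{tr}W^k .
$$

**Property 2.1** *For every $n$, with $\alpha=n\epsilon$,*

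$$
dX_k=\Big(2X_{k+1}-(2+\epsilon k)X_k+2\nu M_k+\alpha(X*X)_{k-1}+\tfrac2n\,u^\top W^kv\Big)dt+dN_k, \tag{3}
$$

$$
\dot M_k=\epsilon k\,(X_{k-1}-M_k)\quad(k\ge1),\qquad M_0=1, \tag{4}
$$

*where $N_k$ is a continuous local martingale with $d\langle N_k\rangle=\frac{8\nu}{n}X_{2k}\,dt$.*

*Proof* Apply Itô's formula, using $\frac{d}{dt}W^k=\epsilon\sum_{i+j=k-1}W^ivv^\top W^j-\epsilon kW^k$. □

The term $\alpha(X*X)_{k-1}$ is what averaging at fixed $n$ discards. It accounts for the change of $W$ during one correlation time of the activity. Apart from the input and the martingale, all couplings between different moments are nonnegative. This monotonicity is what makes a sharp result possible.

### 2.2 Stationary solutions and the critical value

When $n\to\infty$, a stationary solution of (3)–(4) has $M_k=X_{k-1}$. It is thus a fixed point of

$$
(\mathcal Tx)_k=x_{k+1}+\nu x_{k-1}+\frac\alpha2(x*x)_{k-1},\qquad x_{-1}:=1 .
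$$

**Definition 2.1** For $\nu<1/4$, let $d_c\in(\frac12,\frac23)$ be the solution of $d_c^3(2-3d_c)=\nu^2$, and set

$$
\alpha_c(\nu)=\frac{d_c^2(3-4d_c)}{\nu}-1 . \tag{5}
$$

For $\nu\ge1/4$, set $\alpha_c(\nu)=0$.

Let

$$
h(z)=\frac{\big(z(1-z)-\nu\big)(z^2-\nu)}{\nu z},\qquad w_\pm=\frac{1\pm\sqrt{1-4\nu}}2 .
$$

**Theorem 2.2**

(i) *Let $0<\alpha<\alpha_c$. The equation $h(d)=\alpha$ has a unique solution $d\in(d_c,w_+)$. The numbers*

$$
b_\pm=1-d\pm\sqrt{(1-d)^2-\nu^2/d^2}
$$

*satisfy $0<b_-<b_+<d<1$, and*

$$
\rho_*(z)=\frac{(d-z)\sqrt{(z-b_-)(b_+-z)}}{\pi\alpha z^2},\qquad b_-\le z\le b_+, \tag{6}
$$

*is a probability density. The sequence $x_k^*=\int z^{k+1}\rho_*(z)\,dz$ is a fixed point of $\mathcal T$. For $z>b_+$, set $q(z)=\sum_kx_k^*z^{-k-1}$ and $a(z)=1-z-\alpha q(z)$. Then*

$$
\Delta(z):=za(z)-\nu=(d-z)\sqrt{(z-b_-)(z-b_+)} . \tag{7}
$$

(ii) *If $\alpha>\alpha_c$, then $(\mathcal T^j0)_0\to\infty$ as $j\to\infty$.*

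*Proof* See Appendix A.1. □

One can read $a(z)$ as the effective leak along an isolated eigenvector with eigenvalue $z$. The rest of the spectrum lowers it from $1-z$ to $1-z-\alpha q(z)$. Synaptic decay dominates the noise along this eigenvector when $\Delta(z)>0$, that is, when $b_+<z<d$.

### 2.3 The limit system

The following condition takes the place of Assumption 3.1 of [1]. For each $\alpha\in(0,\alpha_c)$, it holds when $u_m$ is small enough.

**Assumption 2.1** One has $0<\alpha<\alpha_c(\nu)$, and $p\in(b_+,d)$ satisfies $2u_m\sqrt p<\Delta(p)$.

To follow what is learned about the input, we use one more assumption.

**Assumption 2.2** The input is $u(t)=E\,\mathsf u(t)$, where $E$ is an $n\times r$ matrix with orthonormal columns and $\mathsf u:\mathbb R\to\mathbb R^r$ is periodic. Neither $r$ nor $\mathsf u$ depends on $n$.

For a sequence $0\le x\le x^*$, define the infinite matrices $\Lambda_x$ and $P_x(t)$ by

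$$
(\Lambda_xy)_k=y_{k+1}-y_k+\alpha(x*y)_{k-1},\qquad P_x(t)=e^{t\Lambda_x}.
$$

For a sequence $g$ of $r\times r$ matrices, set

$$
\bar y_i(t)=\int_0^\infty\sum_kP_x(t')_{ik}\,g_k\,\mathsf u(t-t')\,dt',
$$

$$
C_{ij}(x,g)=\underbrace{\langle\bar y_i\bar y_j^\top\rangle}_{\text{correlation}}+\underbrace{2\nu\int_0^\infty\sum_{k,k'}P_x(t)_{ik}P_x(t)_{jk'}\,g_{k+k'}\,dt}_{\text{noise}} . \tag{8}
$$

**Definition 2.2** The *limit system* consists of

$$
x_k=x_{k+1}+\nu m_k+\frac\alpha2(x*x)_{k-1}\quad(k\ge0),\qquad \frac{dm_k}{ds}=k(x_{k-1}-m_k)\quad(k\ge1), \tag{9}
$$

$$
\frac{dg_k}{ds}=-kg_k+\sum_{i+j=k-1}C_{ij}(x,g)\quad(k\ge1), \tag{10}
$$

with $m_0=1$, $g_0=I_r$, and $m_k(0)=0$, $g_k(0)=0$ for $k\ge1$.

**Theorem 2.3** *Under Assumption 2.1, system (9) has a unique continuous solution with $0\le x(s)\le x^*$. It is nondecreasing in $s$ and converges to $x^*$. If Assumption 2.2 also holds, then (10) has a unique solution with $\|g_k(s)\|\le p^k$. This solution converges to the unique equilibrium $g^*$ with $\|g_k^*\|\le p^k$.*

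*Proof* See Appendix A.2. □

*Example 2.1* Put formally $\alpha=0$ and $g_k=\bar W^k$. Then $P_x(t)$ acts on $g$ as multiplication by $e^{t(\bar W-I)}$, so that

$$
C_{ij}=\bar W^i\big(\langle\bar v\bar v^\top\rangle+\nu(I-\bar W)^{-1}\big)\bar W^j .
$$

Thus (10) reduces to the averaged equation (2) on the range of $E$.

## 3 Hebbian learning in large networks

### 3.1 The critical size

**Theorem 3.1**

(i) *Let Assumption 2.1 hold, let $\epsilon=\alpha/n$ and let $0<\beta<1$. For all large $n$,*

$$
\mathbb P\big[\lambda(t)<p\ \text{ for all } t\le e^{n^\beta}\big]\ge1-e^{-n^\beta}.
$$

(ii) *Let $\alpha>\alpha_c(\nu)$, and let $u_m\ge0$ and $\bar\lambda\ge1$ be arbitrary. There are $S,c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $n\ge\alpha/\epsilon$,*

$$
\mathbb P\big[\lambda \text{ reaches } \bar\lambda\ \text{ by time } S/\epsilon\big]\ge1-e^{-cn}.
$$

*Proof* See Appendices B.2 and B.3. □

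For weak inputs, the largest network that does not run away quickly therefore has about $\alpha_c(\nu)/\epsilon$ neurons. For instance, $\alpha_c(0.1)\approx0.63$.

The critical curve ends at $\nu=1/4$, $\alpha=0$, which is the threshold of [1]. At its other end, $\nu\alpha_c\to4/27$ as $\nu\to0$. Moreover $\nu\alpha_c<4/27$ for every $\nu$ (Appendix A.1). In the original units, for each fixed decay rate $\kappa$ and small $\epsilon_1$, runaway thus occurs as soon as

$$
n\,\epsilon_1\sigma^2\ge\frac8{27}\,l^3 . \tag{11}
$$

### 3.2 The spectrum of the connectivity

**Theorem 3.2** *In the setting of Theorem 3.1(i), the numbers $m_k(s)$ are the moments of a probability measure $\rho_s$ on $[0,b_+]$. For every continuous function $f$,*

$$
\sup_{t\le\exp(n^\beta)}\Big|\frac1n\operatorname{tr}f(W(t))-\int f\,d\rho_{\epsilon t}\Big|\longrightarrow0\quad\text{in probability.}
$$

*As $s\to\infty$, $\rho_s$ converges weakly to the density $\rho_*$ of (6).*

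*Proof* See Appendix B.4. □

In terms of $\mathsf m=\sum_km_kz^{-k-1}$ and $\mathsf q=\sum_kx_kz^{-k-1}$, system (9) reads

$$
\partial_s\mathsf m=\partial_z(z\mathsf m-\mathsf q),\qquad \alpha\mathsf q^2+2(z-1)\mathsf q+2\nu\,\mathsf m=2x_0(s).
$$

For an input of rank $r$, equation (2) predicts that all but $r$ eigenvalues coincide. It is therefore incorrect for every $\alpha\in(0,\alpha_c)$. The density (6) has the algebraic form of the free generalized inverse Gaussian law [14], with one coefficient of the opposite sign. As $\alpha\uparrow\alpha_c$, the gap between $b_+$ and $d$ closes, and the exponent at the upper edge changes from $1/2$ to $3/2$.

### 3.3 Learning the input

Let $G_k=E^\top W^kE$. These matrices describe how the input directions are distributed over the eigenvectors of $W$. In particular, $G_1$ is the connectivity within the input subspace.

**Theorem 3.3** *Let Assumptions 2.1 and 2.2 hold, with $\epsilon=\alpha/n$. For all $k$ and $S$,*

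$$
\sup_{s\le S}\|G_k(s/\epsilon)-g_k(s)\|\longrightarrow0\quad\text{in probability.}
$$

*Proof* See Appendix B.5. □

Let $e_1(t)$ be a unit eigenvector of $W(t)$ for the eigenvalue $\lambda(t)$.

**Theorem 3.4** *Let $0<\alpha<\alpha_c$ and $\epsilon=\alpha/n$, and let Assumption 2.2 hold.*

(i) *There is $u_0>0$, depending only on $\nu$ and $\alpha$, such that if $u_m\le u_0$ then, for every $\eta>0$,*

$$
\lim_{s\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big[\,|\lambda(s/\epsilon)-b_+|+|E^\top e_1(s/\epsilon)|>\eta\Big]=0 .
$$

(ii) *Let $r=1$ and $\mathsf u\equiv u_m$. Suppose that Assumption 2.1 holds and that $u_m^2>b_+-x_0^*$. Then there is $\eta>0$ with the following property. For every large $s$, with probability tending to one, the projection of $E$ on the eigenvectors of $W(s/\epsilon)$ with eigenvalue above $b_++\eta$ has norm at least $\eta$.*

*Proof* See Appendix B.6. □

The eigenvectors in (ii) number $o(n)$, by Theorem 3.2. The hypotheses of (ii) can be met for every $\nu<1/4$ when $\alpha$ is small. Indeed, as $\alpha\to0$ we have $b_+-x_0^*\le b_+-b_-\to0$, whereas $\Delta(\frac12)\to\frac14-\nu>0$.

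## 4 Discussion

In a large network, the accuracy of temporal averaging is governed by $n\epsilon$. The results above have several consequences for the linear Hebbian model.

- **Plasticity must slow down as the network grows.** The averaged equation may have a stable equilibrium while the network it describes runs away, driven only by its own sampling errors. By (11), the size at which runaway is guaranteed does not depend on the synaptic decay rate.
- **Isotropic noise creates structure.** The averaged equation turns it into a multiple of the identity. The actual connectivity has the broad spectrum (6).
- **Weak inputs are not stored in the leading eigenvector.** Longer exposure does not help, since Theorem 3.4(i) holds in the limit $s\to\infty$.

Several questions remain open. We have not treated $\alpha=\alpha_c$, non-linear neurons or correlated noise. In the stable phase, the bound on the input in Assumption 2.1 is only sufficient, and Theorem 3.4 bounds the learning threshold without computing it. Finally, we prove only a lower bound on the lifetime of the stable phase. A heuristic large deviation computation for a single eigenvalue, in the manner of [15], suggests that $\epsilon$ times the logarithm of the lifetime tends to $\int_{b_+}^d\Delta(z)z^{-2}dz$. We leave this as a conjecture.

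## Appendix A: Proofs of Section 2

### A.1 Proof of Theorem 2.2

*The function $h$.* Expanding the definition gives

$$
\nu h(z)=z^2(1-z)-\nu+\frac{\nu^2}z,\qquad \nu h'(z)=\frac{z^3(2-3z)-\nu^2}{z^2}. \tag{12}
$$

Let $\nu<1/4$. The function $h$ vanishes at $w_-<\sqrt\nu<w_+$. It is negative on $(w_-,\sqrt\nu)$ and positive on $(\sqrt\nu,w_+)$. By (12), it has exactly two positive critical points, the larger being $d_c$. By Rolle's theorem, one lies in each of these two intervals.

Hence $h$ decreases strictly on $[d_c,w_+]$, and

$$
\max_{[w_-,w_+]}h=h(d_c)=\alpha_c .
$$

This gives the existence and uniqueness of $d$. Since $d_c>\nu$, (12) also gives $\nu\alpha_c<d_c^2(1-d_c)\le4/27$.

*The quartic.* Let $x$ be a bounded sequence. Put $q=\sum_kx_kz^{-k-1}$ and $y=\alpha q+z-1+\nu/z$. The equation $x=\mathcal Tx$ reads $q=zq-x_0+\nu(1+q)/z+\alpha q^2/2$, which is equivalent to

$$
z^2y^2=z^4-2z^3+(1+2\nu+2\alpha x_0)z^2-2\nu(1+\alpha)z+\nu^2 . \tag{13}
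$$

On the other hand, for every $d>0$ there is a constant $c_d$ such that

$$
(z-d)^2\Big(z^2-2(1-d)z+\frac{\nu^2}{d^2}\Big)=z^4-2z^3+c_dz^2-2\nu\big(1+h(d)\big)z+\nu^2 . \tag{14}
$$

*Part (i).* The numbers $b_\pm$ are the roots of the quadratic factor in (14). They are positive and distinct because $d(1-d)>\nu$. Moreover $(d-b_-)(d-b_+)=-\nu h'(d)>0$ and $d>1-d=(b_-+b_+)/2$. Hence $d>b_+$.

Define

$$
y(z)=\frac{(z-d)\sqrt{(z-b_-)(z-b_+)}}{z},\qquad \alpha q(z)=y(z)-z+1-\frac\nu z,
$$

where the square root is analytic off $[b_-,b_+]$ and equivalent to $z$ at infinity. By (14), equation (13) holds with some constant in place of $x_0$. Expanding at infinity shows that $zq(z)$ tends to this constant.

At $z=0$ the square root equals $-\nu/d$. So (13) gives $y=\nu/z-(1+\alpha)+O(z)$. Thus $q$ is analytic off $[b_-,b_+]$, vanishes at infinity, and satisfies $q(0)=-1$.

Computing the jump across the cut, Cauchy's formula gives $q(z)=\int\xi\rho_*(\xi)(z-\xi)^{-1}d\xi$. The value $q(0)=-1$ shows that $\rho_*$ has mass one, and (13) shows that $x^*=\mathcal Tx^*$. Finally $a(z)=\nu/z-y(z)$, which is (7).

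*Part (ii).* The sequences $\mathcal T^j0$ increase with $j$. Suppose that $(\mathcal T^j0)_0$ stays bounded. Since $(\mathcal Tx)_k\ge x_{k+1}$ for $x\ge0$, the limit $x$ is bounded, and it is a fixed point. It also satisfies $x_k\ge\nu^{k+1}$. Hence $b=\limsup_kx_k^{1/k}$ lies in $[\nu,1]$.

Pringsheim's theorem [16, Theorem IV.6] states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. So $q$, and hence $y$, is singular at $b$. Therefore $b$ is a root of odd multiplicity of the quartic (13).

If this root is triple, put $d=b$. If it is simple, then $y\sim C\sqrt{z-b}$ as $z\downarrow b$, with $C\ne0$. Since $y'\le1$ on $(b,\infty)$, we must have $C<0$. As $y\to+\infty$ at infinity, $y$ vanishes at some $d>b$, and this point is a multiple root of the quartic.

In both cases the quartic equals $(z-d)^2(z-b)(z-b')$ with $b'$ real. Comparing coefficients gives $b+b'=2(1-d)$ and $bb'=\nu^2/d^2$. Thus $b'>0$, and the arithmetic-geometric mean inequality gives $d(1-d)\ge\nu$. So $\nu\le1/4$ and $d\in[w_-,w_+]$. By (14), $\alpha=h(d)\le\alpha_c$, which is a contradiction. □

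### A.2 Proof of Theorem 2.3

*System (9).* By (7),

$$
\varrho:=p+\frac\nu p+\alpha q(p)=1-\frac{\Delta(p)}p<1 . \tag{15}
$$

Substitute $m_k(s)=\int_0^ske^{-ks'}x_{k-1}(s-s')\,ds'$ in the right-hand side of the first equation of (9). This defines a map of the set of continuous paths with $0\le x(s)\le x^*$ into itself. Since

$$
|x*x-\tilde x*\tilde x|\le2\,x^**|x-\tilde x|,
$$

the map is a $\varrho$-contraction for the norm $\sup_s\|\cdot\|_p$. So it has a unique fixed point.

The iterates starting from $0$ are nondecreasing in $s$, and hence so is the fixed point. Its limit as $s\to\infty$ is a fixed point of $\mathcal T$ between $0$ and $x^*$. By the same contraction estimate, this limit is $x^*$.

*The semigroup.* Let $\theta\in(b_+,d)$ and $0\le x\le x^*$. The entries of $\Lambda_x+I$ are nonnegative and nondecreasing in $x$. This matrix multiplies the column $(\theta^k)$, and also the row $(\theta^{-k})$, termwise by at most $\theta+\alpha q(\theta)=1-a(\theta)$. Writing $P_*=P_{x^*}$, we obtain $0\le P_x(t)\le P_*(t)$ and

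$$
\sum_jP_*(t)_{ij}\theta^j\le e^{-a(\theta)t}\theta^i,\qquad \sum_i\theta^{-i}P_*(t)_{ij}\le e^{-a(\theta)t}\theta^{-j}. \tag{16}
$$

Note that $a(\theta)>0$ by (7).

*Equation (10).* Let $R=\int_0^\infty P_*(t)\,dt$. For nonnegative sequences and $k\ge1$, define

$$
\mathcal A(\gamma)_k=\frac{2\nu}k\sum_{i+j=k-1}\int_0^\infty\sum_{i',j'}P_*(t)_{ii'}P_*(t)_{jj'}\gamma_{i'+j'}\,dt,\qquad
\mathcal B(\gamma,\tilde\gamma)_k=\frac{u_m^2}k(R\gamma*R\tilde\gamma)_{k-1}.
$$

Both are set to zero for $k=0$. By (16),

$$
\|\mathcal A(\gamma)\|_\theta\le\frac{\nu\|\gamma\|_\theta}{\theta a(\theta)},\qquad
\|\mathcal B(\gamma,\tilde\gamma)\|_\theta\le\frac{u_m^2\|\gamma\|_\theta\|\tilde\gamma\|_\theta}{\theta a(\theta)^2}. \tag{17}
$$

Put $H_k=k^{-1}\sum_{i+j=k-1}C_{ij}$, and write $|g|$ for the sequence $(\|g_k\|)$. Then

$$
\begin{aligned}
|H(x,g)|&\le\mathcal A(|g|)+\mathcal B(|g|,|g|),\\
|H(x,g)-H(x,\tilde g)|&\le\mathcal A(|g-\tilde g|)+\mathcal B(|g|+|\tilde g|,|g-\tilde g|).
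\end{aligned} \tag{18}
$$

By dominated convergence, each $H_k$ is continuous for termwise convergence on the set where $0\le x\le x^*$ and $\|g\|_p\le1$.

Since $\Delta(p)<pa(p)$, Assumption 2.1 gives $2u_m<a(p)\sqrt p$. Hence $2u_m^2/a(p)\le u_m\sqrt p<\Delta(p)$, that is,

$$
\varrho':=\frac{\nu}{pa(p)}+\frac{2u_m^2}{pa(p)^2}<1 .
$$

So the integral form of (10),

$$
g_k(s)=\int_0^ske^{-k(s-s')}H_k\big(x(s'),g(s')\big)\,ds', \tag{19}
$$

is a fixed point equation for a $\varrho'$-contraction of the set of continuous paths with $g_0=I_r$ and $\|g(s)\|_p\le1$. The same holds for the equilibrium equation $g_k=H_k(x^*,g)$. This gives $g$ and $g^*$.

Finally, let $D_k=\limsup_{s\to\infty}\|g_k(s)-g_k^*\|\le2p^k$. By (17)–(19) and dominated convergence, $\|D\|_p\le\varrho'\|D\|_p$. So $D=0$. □

## Appendix B: Proofs of Section 3

### B.1 Notations and a martingale estimate

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Except in Appendix B.3, we have $0<\alpha<\alpha_c$ and $\epsilon=\alpha/n$, and we put

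$$
T_n=e^{n^\beta},\qquad K=\lceil\log^2n\rceil,\qquad \delta=n^{-(1-\beta)/4}.
$$

We use standard facts about continuous martingales [17].

**Lemma B.1** *Let $N$ be a continuous local martingale with $N_0=0$ and $d\langle N\rangle\le\varsigma^2dt$. Let $\gamma\ge1$ and $Z(t)=\int_0^te^{-\gamma(t-t')}dN_{t'}$. Then*

$$
\mathbb P\Big[\sup_{t\le T}|Z(t)|>4\eta\Big]\le2(T+1)\,e^{-\eta^2/(2\varsigma^2)}.
$$

*Proof* By the exponential martingale inequality, outside an event of the stated probability we have $|N_t-N_j|\le\eta$ for all integers $j\le T$ and all $t\in[j,j+1]$. Then $|N_t-N_{t'}|\le\eta(3+t-t')$ for $t'\le t\le T$. The claim follows from

$$
Z(t)=e^{-\gamma t}N_t+\int_0^t\gamma e^{-\gamma(t-t')}(N_t-N_{t'})\,dt' .\qquad\square
$$

### B.2 Stability below the critical size

We prove a more flexible statement, which is needed again in Appendix B.6. For $p\in(b_+,d)$, $\theta\in(b_+,p)$ and $\omega>0$, define

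$$
\tau_0=\inf\{t:|\mathbf 1_{[\theta,\infty)}(W(t))\,u(t)|>\omega\},\qquad \tau_1=\inf\{t:\lambda(t)\ge p\},
$$

$$
\tau_2=\inf\{t:X_k(t)\ge x_k^*+\delta p^k\text{ for some }k\le K\},\qquad \tau=\tau_0\wedge\tau_1\wedge\tau_2 .
$$

Let $Z_k(t)=\int_0^te^{-(2+\epsilon k)(t-t')}\mathbf 1_{t'<\tau}\,dN_k(t')$.

**Theorem B.2** *Suppose that $\omega\sqrt p<\Delta(p)$. There is $\theta\in(b_+,p)$ such that, for large $n$, on an event $\mathcal G_n$ of probability at least $1-e^{-n^\beta}$,*

$$
\tau_1\wedge\tau_2>\tau_0\wedge T_n\qquad\text{and}\qquad \sup_{t\le T_n}|Z_k(t)|\le\delta p^k\quad\text{for all }k\le K .
$$

Under Assumption 2.1 we may take $\omega>u_m$. Then $\tau_0=\infty$, and Theorem 3.1(i) follows.

*Proof* **Step 1: the moments of order at most $K$.** The integral form of (3) is, for $t\le\tau$,

$$
X_k(t)=\int_0^t2e^{-(2+\epsilon k)(t-t')}\Big(X_{k+1}+\nu M_k+\frac\alpha2(X*X)_{k-1}+\frac{u^\top W^kv}n\Big)dt'+Z_k(t). \tag{20}
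$$

Up to time $\tau$, the following bounds hold uniformly in $k\le K$.

- We have $X_0\le2$ and $X_{2k}\le2p^{2k}$. Hence $|u^\top W^kv|/n\le u_m\sqrt{X_{2k}/n}=o(\delta)p^k$.
- By (4), $M_k\le x_{k-1}^*+\delta p^{k-1}$.
- We have $(X*X)_{k-1}\le(x^**x^*)_{k-1}+2\delta q(p)p^k+K\delta^2p^{k-1}$.
- We have $X_{k+1}\le x_{k+1}^*+\delta p^{k+1}+o(\delta)p^k$. For $k=K$ this follows from $X_{K+1}\le pX_K$ and $x_K^*\le b_+^K=o(\delta)p^K$.

Using $x^*=\mathcal Tx^*$ and (15), we get

$$
X_k(t)\le x_k^*+(\varrho+o(1))\,\delta p^k+|Z_k(t)|\qquad(t\le\tau).
$$

Apply Lemma B.1 with $\varsigma^2=16\nu p^{2k}/n$. Outside an event of probability at most $CKT_ne^{-cn\delta^2}$, we have $|Z_k|\le\frac{1-\varrho}2\delta p^k$ on $[0,T_n]$ for all $k\le K$. In that case $\tau=\tau_2\le T_n$ is impossible.

**Step 2: the quadratic term of order $K$.** The hypothesis says that $(2\nu+\omega\sqrt p)/p<2a(p)-\omega/\sqrt p$. We can therefore choose $\chi>0$ and $\theta\in(b_+,p)$ such that

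$$
\frac{2\nu+\omega\sqrt p}{\theta}<\frac1\chi<2\big(1-p-\alpha q(\theta)\big)-\frac\omega{\sqrt p}. \tag{21}
$$

We claim that, up to time $\tau$,

$$
(X*X)_{K-1}\le\big(2q(\theta)+o(1)\big)X_K+4K\theta^{K-1}. \tag{22}
$$

The $X_k$ are the moments of the spectral measure $\pi$ of $W$ in the vector $v/\sqrt n$. Thus

$$
(X*X)_{K-1}=\iint\sum_{i<K}\xi^{K-1-i}\zeta^i\,\pi(d\xi)\,\pi(d\zeta).
$$

The region $\max(\xi,\zeta)<\theta$ contributes at most $4K\theta^{K-1}$. Where $\xi\ge\max(\zeta,\theta)$, the integrand is at most $\xi^K\theta^{-1}\sum_{i<K}\min(1,\zeta/\theta)^i$.

Let $J=\lceil\sqrt{\log n}\rceil$. Since $\min(1,\zeta/\theta)^i\le(\zeta/\theta)^J$ for $i\ge J$,

$$
\int\sum_{i<K}\min(1,\zeta/\theta)^i\,\pi(d\zeta)\le\sum_{i<J}\frac{X_i}{\theta^i}+K\frac{X_J}{\theta^J}
\le\theta q(\theta)+K\Big(\frac{b_+}\theta\Big)^J+2K\delta\Big(\frac p\theta\Big)^J .
$$

The last two terms tend to zero. By symmetry in $\xi$ and $\zeta$, this proves (22).

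**Step 3: the largest eigenvalue.** We add a corrector to a high moment, as in the perturbed test function method [18]. Put

$$
\Psi=\frac{M_{K+1}}{K+1}+\epsilon\chi X_K,\qquad \Psi_1=\frac{p^{K+1}}{n(K+1)} .
$$

Then $\Psi(\tau_1)\ge\Psi_1$.

Before time $\tau$ we have $X_{K+1}\le pX_K$ and $M_K\le M_{K+1}/\theta+\theta^K$. We also have $u^\top W^Ku\le\omega^2\lambda^K+u_m^2\theta^K$ and $\lambda^K\le nM_K$. So the Cauchy–Schwarz inequality gives

$$
\frac2n|u^\top W^Kv|\le\frac\omega{\sqrt p}X_K+\omega\sqrt p\,M_K+C\theta^K .
$$

Insert these bounds and (22) in (3)–(4). The drift of $\Psi$, divided by $\epsilon$, is at most

$$
\Big[1-\chi\Big(2(1-p-\alpha q(\theta))-\frac\omega{\sqrt p}\Big)+o(1)\Big]X_K-\Big[1-\chi\frac{2\nu+\omega\sqrt p}\theta\Big]M_{K+1}+CK\theta^K .
$$

By (21), this is at most $-c(X_K+M_{K+1})+CK\theta^K$. Since $X_{2K}\le p^KX_K$, we also have

$$
d\langle\Psi\rangle\le C\epsilon^2K\Psi_1X_K\,dt .
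$$

Let $V=\exp(A\Psi/\Psi_1)$, where $A=c_1/(\epsilon K)$. If $c_1>0$ is small enough, the Itô correction is absorbed by half of the term $-cX_K$. Moreover $\Psi\le X_K+M_{K+1}$ for large $n$. So the drift of $V$ is at most

$$
V\,\frac{A\epsilon}{\Psi_1}\Big(-\frac c2\Psi+CK\theta^K\Big).
$$

This is positive only when $\Psi\le C'K\theta^K$. The ratio $\theta^K/\Psi_1$ tends to zero faster than any power of $n$. Hence the drift is at most $1$ for large $n$.

Since $V(0)=1$, we get $\mathbb E\,V(\tau\wedge T_n)\le1+T_n$. Therefore

$$
\mathbb P[\tau=\tau_1\le T_n]\le(1+T_n)e^{-A}.
$$

Both $A\asymp n/\log^2n$ and $n\delta^2=n^{(1+\beta)/2}$ are much larger than $n^\beta$. Together with Step 1, this proves the theorem. □

### B.3 Runaway above the critical size

We prove Theorem 3.1(ii). Here $n\epsilon\ge\alpha>\alpha_c$, and $\mathcal T$ is defined with the constant $\alpha$. Note that $n\ge\alpha/\epsilon_0$ is large when $\epsilon_0$ is small.

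By Theorem 2.2(ii), we can fix $j$ such that $(\mathcal T^j0)_0>\bar\lambda+2$. Let $\eta,S>0$, and let $\bar\tau$ be the minimum of $S/\epsilon$ and the time at which $\lambda$ reaches $\bar\lambda$.

**Step 1: the martingales.** By (4) with $k=1$, we have $\epsilon\int_0^{\bar\tau}X_0\,dt\le\bar\lambda(1+S)$. Since $X_{2k}\le\bar\lambda^{2k}X_0$ and $n\epsilon\ge\alpha$, the brackets $\langle N_k\rangle_{\bar\tau}$ for $k\le j$ are bounded by a constant $C$.

By the Dambis–Dubins–Schwarz theorem, $N_k$ is a Brownian motion evaluated at $\langle N_k\rangle$. Cut $[0,C]$ into intervals of length $8\nu\bar\lambda^k/n$. With probability at least $1-Cne^{-cn}$, this Brownian motion oscillates by at most $\eta/2$ on each of them, for every $k\le j$. Since $d\langle N_k\rangle\le(8\nu\bar\lambda^k/n)X_k\,dt$, on this event

$$
|N_k(t)-N_k(t')|\le\eta+\eta\int_{t'}^tX_k\qquad(t'\le t\le\bar\tau,\ k\le j).
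$$

We work on this event from now on.

**Step 2: one improvement.** If $\epsilon_0$ is small, then $\epsilon k\le\eta$ and $\frac2n|u^\top W^kv|\le\eta X_k+\eta$, for $k\le j$ and $t\le\bar\tau$. Suppose that, for some constant $f$,

$$
X_{k+1}+\nu M_k+\frac\alpha2(X*X)_{k-1}\ge f\quad\text{on }[t_0,\bar\tau].
$$

Put $f_\eta=(2f-\eta)/(2+3\eta)$. Then (3) gives

$$
X_k(t)-X_k(t')\ge(2+3\eta)\int_{t'}^t(f_\eta-X_k)-\eta\qquad(t_0\le t'\le t\le\bar\tau).
$$

As $X_k\ge0$, it cannot stay below $f_\eta-\eta$ for longer than $(f+\eta)/(2\eta)$. Once it has reached that level, it stays above $f_\eta-2\eta$. To see this, take for $t'$ the last time before $t$ at which $X_k\ge f_\eta-\eta$.

**Step 3: iteration.** By (4), a constant lower bound on $X_{k-1}$ yields the same lower bound on $M_k$, up to $\eta$, after a slow time that does not depend on $n$ or $\epsilon$.

Start from $X\ge0$ and alternate this observation with Step 2. By induction on $i\le j$, there are constants $S_i$, depending on $\eta$ but not on $S$, $n$ or $\epsilon$, such that

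$$
X_k(t)\ge(\mathcal T^i0)_k-C_j\eta\qquad\text{for }k\le j-i\text{ and }S_i/\epsilon\le t\le\bar\tau .
$$

Here $C_j$ does not depend on $\eta\le1$.

Choose $\eta\le1$ with $C_j\eta\le1$. Then $X_0\ge\bar\lambda+1$ on $[S_j/\epsilon,\bar\tau]$. By (4), $M_1$ would exceed $\bar\lambda$ after a further bounded slow time. But $M_1\le\lambda\le\bar\lambda$ up to $\bar\tau$. So, if $S$ is chosen large enough, we must have $\bar\tau<S/\epsilon$. □

### B.4 Convergence of the spectrum

We prove Theorem 3.2. Take $\omega>u_m$ in Theorem B.2, so that $\tau>T_n$ on $\mathcal G_n$. Define

$$
D_k(L)=\limsup_n\ \sup_{\mathcal G_n}\ \sup_{L\le t\le T_n}|X_k(t)-x_k(\epsilon t)|,\qquad D_k=\lim_{L\to\infty}D_k(L),
$$

$$
D_k'=\limsup_n\ \sup_{\mathcal G_n}\ \sup_{t\le T_n}|M_k(t)-m_k(\epsilon t)| .
$$

The suprema over $\mathcal G_n$ are essential suprema. On $\mathcal G_n$, both $X_k$ and $x_k$ lie in $[0,x_k^*+o(1)]$. So $D\le x^*$, and $\|D\|_p<\infty$.

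Compare (4) with (9). The interval $[0,L]$ contributes $O(\epsilon L)$ to $M_k-m_k$. Hence $D_k'\le D_{k-1}$ for $k\ge1$, and $D_0'=0$.

Now consider (20) for fixed $k$ and $t\ge2L$. The input term and $Z_k$ are $o(1)$. The times $t'<t-L$ contribute $O(e^{-2L})$. The functions $x_i$ and $m_i$ are continuous, monotone and bounded, hence uniformly continuous. So they vary by $o(1)$ as $t'$ ranges over $[t-L,t]$. Subtracting the first equation of (9), we obtain

$$
D_k\le D_{k+1}+\nu D_k'+\alpha(x^**D)_{k-1}.
$$

Thus $\|D\|_p\le\varrho\|D\|_p$, and $D=D'=0$.

The $m_k(s)$ are therefore limits of moments of probability measures on $[0,p]$, and so they are the moments of such a measure $\rho_s$. Its support lies in $[0,b_+]$ because $m_k\le x_{k-1}^*\le b_+^k$. Polynomial approximation on $[0,p]$ gives the statement for every continuous $f$. By Theorem 2.3, $m_k(s)\to x_{k-1}^*$, so $\rho_s\to\rho_*$. □

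### B.5 Averaging in the input subspace

We prove Theorem 3.3, using Khas'minskii's freezing argument [19]. We keep $\tau$ and $\mathcal G_n$ as in Appendix B.4. Put $Y_k=E^\top W^kv\in\mathbb R^r$ and $\hat G(t)=G(t\wedge\tau)$, so that $\|\hat G_k\|\le p^k$. For $t<\tau$, Itô's formula gives

$$
dY_k=\big(Y_{k+1}-(1+\epsilon k)Y_k+\alpha(X*Y)_{k-1}+G_k\mathsf u\big)dt+d\tilde N_k, \tag{23}
$$

$$
\dot G_k=\epsilon\Big(\sum_{i+j=k-1}Y_iY_j^\top-kG_k\Big). \tag{24}
$$

Here $d\tilde N_k=\sqrt{2\nu}\,\mathbf 1_{t<\tau}E^\top W^kdB$, so that $d\langle\tilde N_i,\tilde N_j^\top\rangle=2\nu\mathbf 1_{t<\tau}\hat G_{i+j}\,dt$. Fix $p<\theta_1<\theta_2<d$.

**Step 1: a moment bound.** Before $\tau$, we have $X_k\le x_k^*+2\delta p^k$ for all $k$. For $k>K$ this follows from $X_k\le p^{k-K}X_K$. The quantity

$$
\Theta=\sup_{k,t}\ \theta_1^{-k}\,\|Y_k(t)\mathbf 1_{t<\tau}\|_{L^4}
$$

is finite, since $|Y_k|\le p^k\sqrt{2n}$ before $\tau$.

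Write (23) in integral form with the kernel $e^{-(1+\epsilon k)(t-t')}$. The Minkowski and Burkholder–Davis–Gundy inequalities give $\Theta\le(1-a(\theta_1)+o(1))\Theta+C$. Hence $\Theta\le C$, and (24) yields

$$
\sup_t\Big\|\frac{d\hat G_k}{dt}\Big\|_{L^2}\le C\epsilon k\theta_1^k . \tag{25}
$$

**Step 2: freezing the slow variables.** Fix $L>0$. For $2L\le t\le S/\epsilon$, put $x=x(\epsilon t)$ and

$$
\tilde Y(t)=\int_{t-L}^tP_x(t-t')\big(\hat G(t-L)\,\mathsf u(t')\,dt'+d\tilde N(t')\big).
$$

The kernel is deterministic. By (16), $\|\tilde Y_k(t)\|_{L^4}\le Cp^k$. On $\{t<\tau\}$, variation of constants in (23) gives

$$
Y(t)-\tilde Y(t)=P_x(L)Y(t-L)+\int_{t-L}^tP_x(t-t')\,Q(t')\,dt',
$$

where

$$
Q_k(t')=-\epsilon kY_k(t')+\alpha\big((X(t')-x)*Y(t')\big)_{k-1}+\big(\hat G_k(t')-\hat G_k(t-L)\big)\mathsf u(t').
$$

Call a quantity *negligible* if it tends to zero, uniformly in $t\in[2L,S/\epsilon]$, when $n\to\infty$ and then $L\to\infty$.

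By Appendix B.4 and dominated convergence, $\sum_k\theta_2^{-k}|X_k(t')-x_k|$ is negligible on $\mathcal G_n$, uniformly in $t'\in[t-L,t]$. With Step 1, it follows that $\sup_k\theta_2^{-k}\|Q_k(t')\mathbf 1_{\mathcal G_n}\|_{L^2}$ is negligible. By (16), so is $\|(Y_k-\tilde Y_k)\mathbf 1_{\mathcal G_n}\|_{L^2}$ for each $k$. Hence $(Y_iY_j^\top-\tilde Y_i\tilde Y_j^\top)\mathbf 1_{\mathcal G_n}$ is negligible in $L^1$.

**Step 3: averaging.** Let $(\mathcal F_t)$ be the filtration of $B$, and put

$$
U(t)=\tilde Y_i\tilde Y_j^\top-\mathbb E\big[\tilde Y_i\tilde Y_j^\top\,\big|\,\mathcal F_{t-L}\big].
$$

These variables are bounded in $L^2$, and they are uncorrelated at distance at least $L$. So $\epsilon\int\phi(t)U(t)\,dt=O(\sqrt{\epsilon L})$ in $L^2$, uniformly over deterministic functions $|\phi|\le1$ on $[2L,S/\epsilon]$.

Itô's isometry computes the conditional expectation. By (16), (25) and $\mathbb P[\tau\le S/\epsilon]\to0$, it equals, up to a term negligible in $L^1$, the expression (8) at $(x(\epsilon t),\hat G(t))$ with $\bar y_i(t)\bar y_j(t)^\top$ in place of its mean over a period.

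Each $x_k$, and each $\hat G_k$ in $L^1$, varies by $o(1)$ over one period. So this mean may be restored under the time integral. Integrating (24), and letting $n\to\infty$ and then $L\to\infty$, we find that

$$
\hat G_k(s/\epsilon)-\int_0^ske^{-k(s-s')}H_k\big(x(s'),\hat G(s'/\epsilon)\big)\,ds'\longrightarrow0
$$

in $L^1$, uniformly in $s\le S$.

**Step 4: conclusion.** Let $\tilde D_k=\limsup_n\sup_{s\le S}\mathbb E\|\hat G_k(s/\epsilon)-g_k(s)\|\le2p^k$. By (17)–(19), $\|\tilde D\|_p\le\varrho'\|\tilde D\|_p$. So $\tilde D=0$.

By (25), the derivative of $s\mapsto\hat G_k(s/\epsilon)$ is bounded in $L^2(\Omega\times[0,S])$. These functions are thus equicontinuous in probability, and the convergence is uniform in $s$. □

### B.6 The threshold for learning

*Proof of Theorem 3.4(i).* Fix $b_+<p<z_1<d$. On $(b_+,z_1]$, the function $a$ is bounded above and away from zero, and $1/\Delta$ is integrable by (7). Put $\Phi(z)=\int_{b_+}^za/\Delta$. Choose $u_0>0$ such that

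$$
2u_0\sqrt p<\Delta(p),\qquad u_0^2\int_{b_+}^{z_1}\frac{dz}{a\Delta}\le\frac{z_1-p}2\,e^{-\Phi(z_1)}, \tag{26}
$$

and let $u_m\le u_0$.

**Step 1: a majorant.** Let $\gamma^{(0)}=(1,0,0,\dots)$ and

$$
\gamma^{(j+1)}=\gamma^{(0)}+\mathcal A(\gamma^{(j)})+\mathcal B(\gamma^{(j)},\gamma^{(j)}).
$$

These sequences increase with $j$. By (17), they satisfy $\|\gamma^{(j)}\|_p\le1$, and $\|\gamma^{(j)}\|_\theta<\infty$ for every $\theta\in(b_+,d)$. By (18), they dominate the Picard iterates of (19) started from $(I_r,0,0,\dots)$. So their limit $\gamma$ satisfies $\|g_k(s)\|\le\gamma_k$ for all $s$.

Fix $j$. The series $\Gamma(z)=\sum_k\gamma_k^{(j)}z^{-k-1}$ converges for $z>b_+$. Multiply the inequality $\gamma_k^{(j)}\le\gamma_k^{(j+1)}$ by $kz^{-k-1}$, sum over $k$, and use the second bound in (16). For $b_+<z<d$, this gives

$$
-z\Gamma'-\Gamma\le-\frac\nu a\,\Gamma'+\frac{u_m^2}{a^2}\Gamma^2,\qquad\text{that is,}\qquad -\Delta\,\Gamma'\le a\Gamma+\frac{u_m^2}a\Gamma^2 .
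$$

Hence $(e^{-\Phi}/\Gamma)'\le u_m^2/(a\Delta)$. We also have $\Gamma(z_1)\le1/(z_1-p)$. Integrating from $z$ to $z_1$ and using (26), we get

$$
\Gamma(z)\le\frac{2e^{\Phi(z_1)}}{z_1-p}\qquad(b_+<z\le z_1).
$$

Let $z\downarrow b_+$ and $j\to\infty$. We conclude that

$$
\sum_k\gamma_k\,b_+^{-k}<\infty . \tag{27}
$$

**Step 2: the largest eigenvalue.** Let $p'\in(b_+,d)$ be arbitrary, and choose $\omega>0$ with $\omega\sqrt{p'}<\Delta(p')$. Apply Theorem B.2 with $p'$ in place of $p$, and let $\theta\in(b_+,p')$ be the number it provides. For every $k$,

$$
|\mathbf 1_{[\theta,\infty)}(W)\,u|^2\le u_m^2\,\theta^{-k}\|G_k\| .
$$

By (27), we can fix $k$ with $u_m^2\theta^{-k}\gamma_k<\omega^2$. Theorem 3.3 then gives $\mathbb P[\tau_0\le s/\epsilon]\to0$ for each $s$. So $\lambda(s/\epsilon)<p'$ with probability tending to one.

Conversely, let $b'<b_+$. For large $s$, $\rho_s$ gives positive mass to $(b',\infty)$. By Theorem 3.2, $\lambda(s/\epsilon)>b'$ with probability tending to one.

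**Step 3: the leading eigenvector.** Since $G_k\ge\lambda^kE^\top e_1e_1^\top E$, we have $|E^\top e_1|^2\le\lambda^{-k}\|G_k\|$. Given $\eta>0$, use (27) to choose $k$, and then $b'\in(0,b_+)$, such that $\gamma_k\,(b')^{-k}<\eta^2$. By Step 2 and Theorem 3.3, for large $s$ we have $|E^\top e_1(s/\epsilon)|<\eta$ with probability tending to one. □

*Proof of Theorem 3.4(ii).* Without input, the law of $W(t)$ is invariant under rotations. So $G_k\mathbf 1_{\lambda<p}$ and $M_k\mathbf 1_{\lambda<p}$ have the same mean, and Theorems 3.2 and 3.3 give $g=m$. In particular, $m_k^*=x_{k-1}^*$ is the equilibrium without input, and $m_k^*=\mathcal A(m^*)_k$ for $k\ge1$.

With a constant input and $g\ge0$, we have $H(x^*,g)=\mathcal A(g)+\mathcal B(g,g)$. This is nondecreasing in $g$ and in $u_m$. So $g^*\ge m^*$. Since $P_*(t)_{00}\ge e^{-t}$, we have $(Rg^*)_0\ge1$. Therefore

$$
g_1^*\ge\mathcal A(m^*)_1+u_m^2=x_0^*+u_m^2>b_+ .
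$$

Choose $\eta\in(0,1)$ with $b_++2\eta<g_1^*$, and let $\Pi$ be the spectral projector of $W$ on $(b_++\eta,\infty)$. On $\{\lambda<p\}$ we have $G_1\le b_++\eta+|\Pi E|^2$. By Theorems 2.3, 3.1(i) and 3.3, for large $s$ we get $|\Pi E|^2\ge\eta$ with probability tending to one. □

## References

1. Galtier M, Wainrib G: **Multiscale analysis of slow-fast neuronal learning models with noise**. *J Math Neurosci* 2012, **2**:13.
2. Marchenko VA, Pastur LA: **Distribution of eigenvalues for some sets of random matrices**. *Math USSR Sb* 1967, **1**:457-483.
3. Galtier M, Faugeras O, Bressloff P: **Hebbian learning of recurrent connections: a geometrical perspective**. arXiv:1102.0166.
4. Centorrino V, Bullo F, Russo G: **Modeling and contractivity of neural-synaptic networks with Hebbian learning**. arXiv:2204.05382.
5. Clark DG, Abbott LF: **Theory of coupled neuronal-synaptic dynamics**. *Phys Rev X* 2024, **14**:021001.
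6. Fournier SJ, Urbani P: **Statistical physics of learning in high-dimensional chaotic systems**. arXiv:2306.01477.
7. Bordelon B, Pehlevan C: **Disordered dynamics in high dimensions: connections to random matrices and machine learning**. arXiv:2601.01010.
8. Lauditi C, Pehlevan C, Bordelon B: **Spectral dynamics in deep networks: feature learning, outlier escape, and learning rate transfer**. arXiv:2605.07870.
9. Ben Arous G, Gheissari R, Jagannath A: **High-dimensional limit theorems for SGD: effective dynamics and critical scaling**. *Commun Pure Appl Math* 2024, **77**:2030-2080.
10. Allez R, Dumaz L: **Random matrices in non-confining potentials**. *J Stat Phys* 2015, **160**:681-714.
11. Brézin E, Itzykson C, Parisi G, Zuber JB: **Planar diagrams**. *Commun Math Phys* 1978, **59**:35-51.
12. Bousquet-Mélou M, Jehanne A: **Polynomial equations with one catalytic variable, algebraic series and map enumeration**. *J Comb Theory, Ser B* 2006, **96**:623-672.
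13. Baik J, Ben Arous G, Péché S: **Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices**. *Ann Probab* 2005, **33**:1643-1697.
14. Féral D: **The limiting spectral measure of the generalised inverse Gaussian random matrix model**. *C R Math* 2006, **342**:519-522.
15. Bouchet F, Grafke T, Tangarife T, Vanden-Eijnden E: **Large deviations in fast-slow systems**. *J Stat Phys* 2016, **162**:793-812.
16. Flajolet P, Sedgewick R: *Analytic Combinatorics*. Cambridge: Cambridge University Press; 2009.
17. Revuz D, Yor M: *Continuous Martingales and Brownian Motion*. 3rd edition. Berlin: Springer; 1999.
18. Kushner HJ: *Approximation and Weak Convergence Methods for Random Processes*. Cambridge: MIT Press; 1984.
19. Khas'minskii RZ: **On the principle of averaging for Itô's stochastic differential equations**. *Kybernetika* 1968, **4**:260-279.
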